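# Inversions of the eigenvalue ratios behind AIC and BIC in high-dimensional Gaussian principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In principal component analysis (PCA), the increments of AIC and BIC are functions of the ratios $R_i$ of each sample eigenvalue to the mean of the smaller ones. Bai, Choi and Fujikoshi conjectured that these ratios are decreasing for white noise. We determine how far from decreasing they are for normal samples with $p/n\to c\in(0,1)$. For white noise, an explicit positive proportion of adjacent ratios are in the wrong order, so the conjecture fails. With any fixed number of spikes, the largest distance between two misordered noise ratios, divided by $\sqrt{\log p}$, converges in probability to a constant given by elliptic integrals. For small $c$, a law of the same form gives the largest distance, over all penalty constants, between local minima of the criterion among the models containing the true one. For $c$ near 1 that distance is of order $p$. The results carry over to $c>1$. The main tool is a sharp large deviation estimate for clusters of Wishart eigenvalues.

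*MSC2020 subject classifications.* Primary 62H25; secondary 60B20, 60F10.

*Key words and phrases.* AIC, BIC, eigenvalue ratio, inversion, loop equation, overcrowding, spiked model, stepwise selection.

## 1. Introduction

Information criteria are a standard way to choose the number of components in PCA. Let $\mathbf y_1,\dots,\mathbf y_n$ be a sample from $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\boldsymbol\Sigma$, and $\ell_1\ge\dots\ge\ell_p$ those of the sample covariance matrix with divisor $n-1$. The candidates are the spiked models of Johnstone (2001),

$$M_j:\quad \lambda_j>\lambda_{j+1}=\dots=\lambda_p,\qquad j=0,\dots,p-1,$$

where $M_0$ means that all the eigenvalues are equal.

Take $p<n$ for now. Put $\bar\ell_j=(\ell_{j+1}+\dots+\ell_p)/(p-j)$ and $d_j=(j+1)(p+1-j/2)$, and define

$$\mathrm{IC}_j(\alpha)=n\log(\ell_1\cdots\ell_j)+n(p-j)\log\bar\ell_j+\alpha d_j .\tag{1.1}$$

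Up to an additive constant, this is AIC for $\alpha=2$ and BIC for $\alpha=\log n$. Its increments are

$$\mathrm{IC}_{i-1}(\alpha)-\mathrm{IC}_i(\alpha)=(p-i+1)(W_i-\alpha),\tag{1.2}$$

where

$$R_i=\frac{\ell_i}{\bar\ell_i},\qquad W_i=\frac{n\,h_{p-i}(R_i)}{p-i+1},\qquad h_m(x)=(m+1)\log\frac{m+x}{m+1}-\log x .$$

Thus $W_i$ is the reduction in deviance per parameter due to the $i$th component.

Bai, Choi and Fujikoshi (2018) studied the consistency of AIC and BIC when $p/n\to c$. Their Lemma 2.3 shows that the limit of $R_i$ under the Marčenko–Pastur (MP) law decreases in $i/p$. Their Conjecture 1 proposes that, for $\boldsymbol\Sigma=\mathbf I_p$ and under general conditions, $R_1>\dots>R_{p-1}$ almost surely. Later work has changed the penalty or weakened the assumptions on the spikes; see Chakraborty, Mukherjee and Chakrabarti (2020), Hu et al. (2020) and Drton, McCormack and Windisch (2026). We know of no study of the order of the ratios.

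Call a pair $i<j$ an *inversion* of length $j-i$ if $R_i\le R_j$. The conjecture says that there are none. We ask how long an inversion can be. The same question for the $W_i$ asks how far apart forward selection and backward elimination can stop.

Theorem 3.1 shows that, for white noise, inversions of length one occur at a positive proportion of the indices. Theorem 3.2, the main result, allows a fixed number of spikes of any size. It shows that the length $L_p$ of the longest inversion among the noise ratios satisfies

$$L_p/\sqrt{\log p}\ \longrightarrow\ I(\theta_c^*)^{-1/2}\quad\text{in probability},$$

where $\theta_c^*\in[3/5,1)$ is computed from the MP law and $I$ is explicit. So the conjectured ordering holds beyond this distance and fails below it. Theorem 3.3 treats the local minima of (1.1), whose behaviour changes with $c$.

An inversion of length $r$ occurs when $r$ consecutive eigenvalue gaps are compressed to a certain fraction of their usual total length. Dyson (1995) and Fogler and Shklovskii (1995) computed the cost of such overcrowding by Coulomb gas arguments. Holcomb and Valkó (2015) proved the corresponding large deviation principle for the limiting $\mathrm{Sine}_\beta$ process. Up to parametrization, $I$ is their rate function. A result for the limiting process does not suffice here, since the relevant events have probability about $1/p$ and may occur close to an edge of the spectrum. Lemma 2.3 gives the estimate for the finite matrix. For extremes of single gaps, see Ben Arous and Bourgade (2013) and Feng, Tian and Wei (2019).

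Our proofs use loop equations. The use of these equations under an exponential tilt goes back to Johansson (1998), and the moment argument in Lemma 2.2 adapts that of Bourgade, Mody and Pain (2022). We tilt by the distance between two ordered eigenvalues. This adds two simple poles to the equation, which can then be solved. The solution is insensitive to a weak additional tilt on all the gaps. That fact produces long inversions without any estimate of the dependence between different parts of the spectrum.

Section 2 contains the notation and four lemmas. The theorems are stated and proved in Section 3, and Section 4 lists open problems. The lemmas are proved in the Appendix.

## 2. Notation and preliminary lemmas

We use two conditions.

**(C1)** $p/n\to c\in(0,1)$.

**(C2)** The population is normal and $M_k$ holds for a fixed $k\ge0$. The spikes $\lambda_1,\dots,\lambda_k$ may depend on $n$ in any way.

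By scale invariance we take $\lambda_p=1$. Put $N=n-1$, $\gamma=p/N$ and $d=N-p$. The $\ell_i$ can be realized as the nonzero eigenvalues of $\mathbf X^\top\boldsymbol\Sigma\mathbf X/N$, where $\mathbf X$ is a $p\times N$ standard normal matrix. Let $x_1<\dots<x_p$ be the nonzero eigenvalues of $\mathbf X^\top\mathbf X/N$. Their joint density is proportional to

$$\prod_l x_l^{(d-1)/2}e^{-Nx_l/2}\prod_{l<j}(x_j-x_l).\tag{2.1}$$

Write $x_l^*=\ell_{p+1-l}$. Since $\boldsymbol\Sigma-\mathbf I_p$ is nonnegative definite of rank $k$,

$$x_l\le x_l^*\le x_{l+k},\qquad 1\le l\le p-k.\tag{2.2}$$

The MP law $F_c$ has density $f_c(x)=\sqrt{(b-x)(x-a)}/(2\pi cx)$ on $[a,b]$, where $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$. Let $\mu_s$ be its $s$-quantile and let $h(x)=x-1-\log x$. For $0<s\le1$, define

$$q(s)=\frac{s\mu_s}{\int_0^s\mu_t\,dt},\qquad \theta_c(s)=\frac{\mu_sf_c(\mu_s)\{q(s)-1\}}{s},\qquad \tilde\theta_c(s)=\theta_c(s)\Big[1+\frac{h(q(s))}{\{q(s)-1\}^2}\Big].$$

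Let $\theta_c^*$ and $\tilde\theta_c^*$ be the suprema of the last two functions. Differentiation gives

$$(\log q)'=\frac{1-\theta_c}{\mu_sf_c(\mu_s)},\qquad \Big(\log\frac{h(q)}{s}\Big)'=\frac{q-1}{h(q)}\cdot\frac{1-\tilde\theta_c}{\mu_sf_c(\mu_s)}.\tag{2.3}$$

**Lemma 2.1.** *The functions $\theta_c(s)$ and $\tilde\theta_c(s)$ extend continuously to $(c,s)\in(0,1)\times[0,1]$. Their values at $s=0$ are $3/5$ and $9/10$, and both vanish at $s=1$. Moreover:*

(i) *$\theta_c^*<1$ for every $c\in(0,1)$, and $\theta_c^*\to1$ as $c\to1$.*

(ii) *$\tilde\theta_c^*<1$ for $c\le1/400$, and $\tilde\theta_c^*>1$ for all $c$ sufficiently close to 1.*

By (2.3), the inequality in (i) is the differential form of Lemma 2.3 of Bai, Choi and Fujikoshi (2018). We include a short proof.

In statements about a finite $p$, the symbols $F,f,a,b,\mu_s,q$ refer to the parameter $\gamma$. Put

$$l_*=\min(l,p-l),\qquad \rho_l=f(\mu_{l/p}).$$

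Then $\rho_l\asymp(l_*/p)^{1/3}$, and the distance from $\mu_{l/p}$ to $\{a,b\}$ is of order $(l_*/p)^{2/3}$. Let $\mathcal N(J)$ be the number of $x_l$ in $J$. Throughout, $p$ is large, and $C,\delta$ denote positive constants that do not depend on $p$.

We quote three results.

**(F1)** [Feldheim and Sodin (2010), Corollary V.2.1.] For $0<w\le1$,
$$\mathbb P(x_1\le a-w)+\mathbb P(x_p\ge b+w)\le C\exp(-\delta pw^{3/2}).$$

**(F2)** [Jacquot and Valkó (2011).] Put $\tilde x_l=(c/\gamma)x_l$. For fixed $u$ in the interior of the support of $F_c$, the points $pf_c(u)(\tilde x_l-u)$ converge in distribution to the stationary process $\mathrm{Sine}_1$, scaled to unit intensity. The spacing distribution function $\Gamma$ of this process is the Gaudin–Mehta law. It is continuous, and $\Gamma(s)\sim\pi^2s^2/12$ as $s\to0$ [Mehta (2004)].

**(F3)** [Brascamp and Lieb (1976).] Under a density $e^{-H}$ on an open convex set, with $\nabla^2H$ positive definite, a smooth statistic $S$ satisfies $\operatorname{Var}S\le\mathbb E\{\nabla S^\top(\nabla^2H)^{-1}\nabla S\}$.

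**Lemma 2.2.** *Assume (C1). For each $\varepsilon>0$ there are $C,\delta>0$ with the following properties.*

(i) *For an interval $J\subset[a/2,2b]$ of length $\omega$, put $\rho=\{\omega+\operatorname{dist}(J,\{a,b\})\}^{1/2}$ and $t=p\omega\rho$. If $t\ge1/\delta$, then*
$$\mathbb P\{|\mathcal N(J)-pF(J)|>\varepsilon t\}\le e^{-\delta t^2}.$$

(ii) *For $1\le l<p$,*
$$\mathbb P\{|x_l-\mu_{l/p}|>\varepsilon(l_*/p)^{2/3}\}\le Ce^{-\delta l_*}.$$

Note that $t\asymp pF(J)$ when $J\subset[a,b]$.

Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds with modulus $\kappa$. Let $\mathsf K'$ and $\mathsf E'$ be those with modulus $\sqrt{1-\kappa^2}$. Define

$$I(\theta)=\frac{\pi(\mathsf K'-\mathsf E')}{4\mathsf E}-\frac{\pi^2(1-\kappa^2)}{16\,\mathsf E^2},\qquad\text{where }\ \theta=\frac{\kappa}{\mathsf E},\quad0<\kappa<1.\tag{2.4}$$

Appendix A.4 shows that $I$ is continuous and strictly decreasing on $(0,1)$, with $I(1-)=0$. The normalized total length of $r$ consecutive gaps is

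$$g_{i,r}=p\rho_i(x_{i+r}-x_i)/r .$$

**Lemma 2.3.** *Assume (C1). Let $i$ and $r$ depend on $p$, with $r\to\infty$ and $r^2=o(i_*)$. Let $Z\ge0$ be a bounded $C^1$ function of the gaps $x_{l+1}-x_l$ whose partial derivatives are at most $p\rho_i$ in absolute value. Suppose that $\mathbb Ee^{-Z}\ge e^{-Cr^2}$, and let $d\mathbb P^Z=e^{-Z}d\mathbb P/\mathbb Ee^{-Z}$. Then, for each $\theta\in(0,1)$,*

$$r^{-2}\log\mathbb P^Z(g_{i,r}\le\theta)\longrightarrow-I(\theta).$$

The choice $Z=0$ gives the estimate for the Wishart matrix itself. As the lemma holds along every admissible sequence, it holds uniformly over the ranges of $i$ and $r$ used below.

The last lemma relates inversions to gaps. Let $(T,\vartheta)$ stand for either $(R,\theta)$ or $(W,\tilde\theta)$. For $m\ge1$ and $m+r\le p-k-1$, say that $(m,r)$ is an inversion if $T_{p-m-r}\le T_{p-m}$. Put $\Delta=x^*_{m+r+1}-x^*_{m+1}$.

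**Lemma 2.4.** *Assume (C1) and (C2), and fix $0<\beta<\beta'$. There are $\varepsilon_p\to0$ and $K_p\to\infty$ such that, with probability tending to one, the following hold for all $r\in[\beta\sqrt{\log p},\beta'\sqrt{\log p}]$.*

(i) *No $(m,r)$ with $m\le K_pr$ is an inversion.*

(ii) *For $m>K_pr$, the inequality $p\rho_m\Delta\le(1\pm\varepsilon_p)\,r\,\vartheta_\gamma(m/p)$ is necessary for an inversion with the plus sign, and sufficient with the minus sign.*

The source of this lemma is an elementary inequality. Put $Q_m=R_{p-m}$. Then

$$(m+r)x^*_{m+r+1}Q_m/Q_{m+r}=mx^*_{m+1}+Q_m(x^*_{m+1}+\dots+x^*_{m+r}).$$

Each term of the last sum lies between $x^*_{m+1}$ and $x^*_{m+r+1}$. Hence

$$rx^*_{m+1}(Q_m-1)-(m+r)\Delta\ \le\ (m+r)x^*_{m+r+1}\Big(\frac{Q_m}{Q_{m+r}}-1\Big)\ \le\ rx^*_{m+r+1}(Q_m-1)-m\Delta .\tag{2.5}$$

The left inequality is an equality when $r=1$.

## 3. Main results

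### 3.1. The case $c<1$

#### 3.1.1. Adjacent ratios

**Theorem 3.1.** *Suppose that (C1) and (C2) hold with $k=0$. Then, almost surely,*

$$\frac1p\,\#\{i:R_i\le R_{i+1}\}\longrightarrow\int_0^1\Gamma(\theta_c(s))\,ds>0 .$$

*In particular, almost surely, $R_1>\dots>R_{p-1}$ fails for all large $p$.*

**Proof.** Let $\phi$ be smooth with compact support in $(a,b)\times[0,\infty)$, where $a,b$ are the edges of $F_c$. Put $e_l=p(\tilde x_{l+1}-\tilde x_l)$ and $S=\sum_{l<p}\phi(\tilde x_l,e_l)$.

We first show that $S$ is concentrated. If $H$ is minus the logarithm of (2.1), then

$$v^\top\nabla^2H\,v\ge\sum_l\frac{(d-1)v_l^2}{2x_l^2}+\sum_l\frac{(v_{l+1}-v_l)^2}{(x_{l+1}-x_l)^2}.$$

By the Cauchy–Schwarz inequality,

$$\nabla S^\top(\nabla^2H)^{-1}\nabla S\le\sum_l\frac{2\tilde x_l^2(\partial_1\phi)^2}{d-1}+\sum_le_l^2(\partial_2\phi)^2\le Cp .$$

Applying (F3) to $S$ and then to $(S-\mathbb ES)^2$ gives $\mathbb E(S-\mathbb ES)^4\le Cp^2$. Hence $(S-\mathbb ES)/p\to0$ almost surely.

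For the mean, write

$$\frac Sp=\int\sum_l1\{u<\tilde x_l\le u+1/p\}\,\phi(\tilde x_l,e_l)\,du .$$

For fixed $u$, the integrand converges in distribution by (F2). Its second moment is bounded uniformly in $u$ and $p$, by Lemma 2.2(i). Therefore

$$\mathbb ES/p\to\iint\phi(u,s/f_c(u))\,d\Gamma(s)\,dF_c(u).$$

Using countably many $\phi$, we conclude that the empirical law of $(\tilde x_l,e_l)$ converges almost surely to the law of $(U,Y/f_c(U))$, where $U\sim F_c$ and $Y\sim\Gamma$ are independent.

By (2.5), $Q_{m+1}\le Q_m$ exactly when

$$(m+1)(x_{m+2}-x_{m+1})\le x_{m+1}(Q_m-1).$$

Fix $\varepsilon>0$. By Lemma 2.2(ii) and the Borel–Cantelli lemma, $x_{m+1}-\mu_{m/p}\to0$ and $Q_m-q(m/p)\to0$ almost surely, uniformly for $\varepsilon\le m/p\le1-\varepsilon$. On this range the condition reads

$$f_c(\tilde x_{m+1})\,e_{m+1}\le\theta_c(F_c(\tilde x_{m+1}))+o(1).$$

Since $\Gamma$ is continuous, the result follows on letting $\varepsilon\to0$. $\square$

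#### 3.1.2. The longest inversion

Define

$$L_p=\max\{j-i:\ k<i\le j\le p-1,\ R_i\le R_j\},$$

and define $\tilde L_p$ in the same way from the $W_i$.

**Theorem 3.2.** *Suppose that (C1) and (C2) hold. Then*

$$L_p/\sqrt{\log p}\longrightarrow I(\theta_c^*)^{-1/2}\quad\text{in probability}.$$

*If $\tilde\theta_c^*<1$, then also $\tilde L_p/\sqrt{\log p}\to I(\tilde\theta_c^*)^{-1/2}$ in probability.*

**Proof.** We treat both sequences together, and write $\vartheta^*<1$ for the maximum of $\vartheta_c$.

*Upper bound.* Take $\beta$ with $\beta^2I(\vartheta^*)>1$, and put $r_0=\lceil\beta\sqrt{\log p}\rceil$. Every integer at least $r_0$ is a sum of integers in $[r_0,2r_0)$. By transitivity, it is enough to exclude inversions $(m,r)$ with $r_0\le r<2r_0$.

We work on the event of Lemma 2.4. An inversion then has $m>K_pr$. By (2.2), the interval $J=[x_{m+k+1},x_{m+r+1}]$ satisfies

$$\mathcal N(J)=r-k+1,\qquad p\rho_m|J|\le(1+\varepsilon_p)\,r\,\vartheta_\gamma(m/p).\tag{3.1}$$

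First let $m_*\ge\log^2p$. Choose $\theta\in(\vartheta^*,1)$ with $\beta^2I(\theta)>1$. For large $p$, (3.1) implies $g_{m+k+1,r-k}\le\theta$. By Lemma 2.3 with $Z=0$, the probability that this happens for some such $(m,r)$ is at most

$$pr_0\,p^{-\beta^2I(\theta)+o(1)}\to0 .$$

Now let $m_*<\log^2p$. We claim that, outside an event of vanishing probability, (3.1) forces $pF(J)\le0.95r$.

At the lower edge, $r=o(m)$. By Lemma 2.2(ii) and a union bound, both ends of $J$ equal $\mu_{m/p}+o((m/p)^{2/3})$, uniformly in $m$ and $r$. Hence $f=(1+o(1))\rho_m$ on $J$, and the claim follows from $\vartheta_c(0)\le9/10$. At the upper edge, $\vartheta_\gamma(m/p)/\rho_m$ is bounded. Thus $|J|=O(r/p)$, while $f=o(1)$ on $J$. This proves the claim.

Starting from each end of $[a,b]$, lay off consecutive cells of $F$-mass $r/(100p)$ until a mass $3\log^2p/p$ is covered. With probability tending to one, the following hold for all $r\in[r_0,2r_0)$:

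- Every cell contains at most $1.01r/100$ eigenvalues. This follows from Lemma 2.2(i), since there are $O(\log^2p)$ cells in all and each fails with probability at most $p^{-\delta}$.
- The cells cover $J\cap[a,b]$, and $o(r)$ eigenvalues lie outside $[a,b]$. This follows from Lemma 2.2(ii).

The interval $J$ meets at most 97 cells. Hence $\mathcal N(J)\le0.98r+o(r)$, which contradicts (3.1).

*Lower bound.* Take $\beta>0$ with $\beta^2I(\vartheta^*)<1$, and put $r=\lceil\beta\sqrt{\log p}\rceil$. Choose $\theta_1<\theta_2<\vartheta^*$ with $\beta^2I(\theta_1)<1$. Choose also a closed interval $A\subset(0,1)$ of positive length on which $\vartheta_c>\theta_2$.

Let $\mathcal I$ be the set of multiples $i$ of $r+k$ with $i/p\in A$, so that $|\mathcal I|\asymp p/r$. Take a smooth $\phi$ with values in $[0,1]$, equal to 1 on $[0,\theta_1]$ and to 0 on $[\theta_2,\infty)$. Put

$$Z=\sum_{i\in\mathcal I}\phi(g_{i,r+k}).$$

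Each gap enters at most one term. So the partial derivatives of $Z$ are $O(p/r)$, whereas $\rho_i\asymp1$ on $\mathcal I$.

Suppose that $\mathbb Ee^{-Z}\ge1/p$ along a subsequence. Since $\log p=O(r^2)$, Lemma 2.3 applies and gives

$$\mathbb E^ZZ\ge\sum_{i\in\mathcal I}\mathbb P^Z(g_{i,r+k}\le\theta_1)\ge p^{1-\beta^2I(\theta_1)-o(1)}.$$

On the other hand, Jensen's inequality gives

$$\mathbb E^ZZ\le\log\mathbb E^Ze^Z=-\log\mathbb Ee^{-Z}\le\log p .$$

These bounds are incompatible. Hence $\mathbb P(Z=0)\le\mathbb Ee^{-Z}<1/p$ for large $p$.

If $Z>0$, then $g_{i,r+k}<\theta_2$ for some $i\in\mathcal I$. For $m=i-1$, (2.2) gives $\Delta\le x_{i+r+k}-x_i$. So the sufficient condition of Lemma 2.4(ii) holds for large $p$. An inversion of length $r$ therefore exists with probability tending to one. $\square$

#### 3.1.3. Local minima of the criteria

Restrict (1.1) to $j\in\{k,\dots,p-1\}$. Call $j$ a local minimizer if no neighbour in this set has a smaller value. Apart from ties, forward selection from $M_k$ stops at the smallest local minimizer, and backward elimination from $M_{p-1}$ stops at the largest. Let $D_p$ be the supremum over $\alpha>0$ of the distance between the smallest and the largest local minimizers.

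**Theorem 3.3.** *Suppose that (C1) and (C2) hold.*

(i) *If $\tilde\theta_c^*<1$, which is the case for $c\le1/400$, then $D_p/\sqrt{\log p}\to I(\tilde\theta_c^*)^{-1/2}$ in probability.*

(ii) *If $\tilde\theta_c^*>1$, which is the case for $c$ close to 1, then $\mathbb P(D_p\ge\delta p)\to1$ for some $\delta>0$.*

**Proof.** If $j<j'$ are local minimizers, then $W_{j+1}\le\alpha\le W_{j'}$ by (1.2). Conversely, suppose that $i\le i'$ and $W_i\le\alpha\le W_{i'}$. Then a minimizer over $\{k,\dots,i-1\}$ and a minimizer over $\{i',\dots,p-1\}$ are both local minimizers. Hence $D_p=\tilde L_p+1$, and (i) follows from Theorem 3.2 and Lemma 2.1.

If $m/p\to s\in(0,1)$, then Lemma 2.2(ii) and (2.2) give $W_{p-m}\to h(q(s))/(cs)$ in probability. By (2.3), this limit is strictly decreasing in $s$ on any interval where $\tilde\theta_c>1$. Two points of such an interval give an inversion whose length is proportional to $p$. This proves (ii). $\square$

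### 3.2. The case $c>1$

When $p\ge n$, only $n-1$ sample eigenvalues are positive. Following Bai, Choi and Fujikoshi (2018), let $\bar\ell_j$ be the mean of $\ell_{j+1},\dots,\ell_{n-1}$, and replace $(p,n)$ by $(n-1,p)$ in the criteria. This family contains their quasi-AIC and quasi-BIC.

**Theorem 3.4.** *Suppose that $p/n\to c\in(1,\infty)$ and that (C2) holds. With these definitions, Theorem 3.1 (for $k=0$) and Theorems 3.2 and 3.3 hold with $p$ replaced by $n-1$ and $c$ by $1/c$.*

**Proof.** The matrix $\mathbf X^\top\mathbf X/p$ is a normalized white Wishart matrix of dimension $n-1$ with $p$ degrees of freedom. Its eigenvalues have the density (2.1) with $p$ and $N$ interchanged. The matrix $\mathbf X^\top\boldsymbol\Sigma\mathbf X/p$ differs from it by a nonnegative definite matrix of rank $k$, so (2.2) holds as well. The earlier proofs use the model only through (2.1) and (2.2). Common positive factors in the $\ell_i$ or the $W_i$ do not affect inversions. $\square$

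### 3.3. Discussion and further remarks

The number $\theta_c(s)$ is the threshold, in units of the local mean spacing, below which one gap reverses two ratios. Monotonicity of the limiting ratio says that an average gap exceeds the threshold. Monotonicity of the sample ratios would require every gap to exceed it.

Since $\theta_c^*\ge3/5$, the constant for $L_p$ is always at least $I(3/5)^{-1/2}\approx3.5$. It tends to infinity as $c\to1$, by Lemma 2.1(i).

For $c=1/3$, evaluating the formulas gives $\theta_c^*\approx0.72$ and $I(\theta_c^*)^{-1/2}\approx5.3$. With Wigner's surmise in place of $\Gamma$, the proportion in Theorem 3.1 is about $0.3$. These values are illustrations and are not used in the proofs.

Theorem 3.3 concerns the worst case over all penalty constants. None of our results conflicts with the consistency theorems of Bai, Choi and Fujikoshi (2018), which do not rely on their conjecture.

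## 4. Concluding remarks and conjectures

For normal samples, the noise ratios are ordered at distances beyond an explicit multiple of $\sqrt{\log p}$, and no smaller multiple suffices. The proofs need the density (2.1), and they exclude $c=1$. We have not proved the following two statements.

**Conjecture 1.** *Theorems 3.1–3.3 remain true when $\mathbf y_j=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf z_j$, where the entries of the $\mathbf z_j$ are i.i.d., standardized, and have moments of all orders.*

**Conjecture 2.** *There is a single $c_1\in(0,1)$ such that $\tilde\theta_c^*<1$ for $c<c_1$ and $\tilde\theta_c^*>1$ for $c_1<c<1$.*

Numerical evaluation of $\tilde\theta_c$ suggests that $1/3<c_1<1/2$.

## Appendix

### A.1. Proof of Lemma 2.1

As $u\downarrow a$, $f_c(u)$ is asymptotic to a positive multiple of $\sqrt{u-a}$, locally uniformly in $c$. With $u=\mu_s$, this gives

$$\frac{f_c(u)}{s}\sim\frac{3}{2(u-a)},\qquad q(s)-1\sim\frac{2(u-a)}{5a}\sim A_cs^{2/3}\tag{A.1}$$

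for some $A_c>0$. The values at $s=0$ follow, since $h(q)/(q-1)^2\to1/2$. Continuity elsewhere is clear, and $f_c(b)=0$.

(i) Put $\psi(v)=vf_c(v)$ and $M(u)=\int_a^u\psi$. The function

$$\lambda(v)=\frac{v\psi'(v)}{\psi(v)}=\frac{v}{2(v-a)}-\frac{v}{2(b-v)}$$

is strictly decreasing. Also

$$\int_a^u\lambda f_c=\psi(u),\qquad \int_a^uv\lambda(v)f_c(v)\,dv=u\psi(u)-M(u).$$

Under $F_c$ conditioned on $[a,u]$, the functions $v$ and $\lambda(v)$ have negative covariance. Thus $s(u\psi-M)<\psi M$. Since $q=su/M$, this says that $\theta_c(s)<1$. Compactness gives $\theta_c^*<1$.

For fixed $s\in(0,1)$, both $\theta_c(s)$ and $\tilde\theta_c(s)$ are continuous up to $c=1$. At $c=1$ we have $\mu_sf_1(\mu_s)/s\to1/2$ and $q(s)\to3$ as $s\to0$. Hence $\theta_1(0+)=1$ and $\tilde\theta_1(0+)=1+h(3)/4>1$. This proves both assertions about $c$ near 1.

(ii) It remains to treat small $c$. We have $su-M(u)=\int_a^uF_c$ and $F_c\le M/a$. Also $s\ge M(u)$, because the MP law has mean 1. Therefore

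$$\theta_c(s)\le\frac{\psi(u)\int_a^uM}{aM(u)^2}.$$

If a nonnegative function has a concave $\sigma$th power, with $\sigma>0$, then its primitive from the left endpoint has a concave $\sigma/(1+\sigma)$th power [Brascamp and Lieb (1976)]. Since $\psi^2$ is concave, so is $(\int_a^uM)^{2/5}$. This means that $\psi\int_a^uM\le\frac35M^2$.

Finally, $h(q)\le(q-1)^2/2$. So $\tilde\theta_c^*\le9/(10a)$, which is less than 1 for $c\le1/400$. $\square$

### A.2. Two tools

For $\eta=\operatorname{Im}z>0$, put

$$G(z)=\frac1p\sum_l\frac1{x_l-z},\qquad V(z)=G(z)+\frac{z+\gamma-1}{2\gamma z},\qquad\varphi(z)=\frac{(b-z)(z-a)}{(2\pi\gamma z)^2}.$$

Thus $f=\sqrt{\varphi_+}$ on $(0,\infty)$. Up to a real constant, $V$ is the Stieltjes transform of $p^{-1}\{\sum_l\delta_{x_l}+(d/2)\delta_0\}$. In particular, $\operatorname{Im}G\le\operatorname{Im}V\le|V|$.

*The loop equation.* Let $\Psi$ be a bounded $C^1$ function of the gaps, with bounded derivative $\Psi_l$ in $x_{l+1}-x_l$. Let $\mathbb E^\Psi$ be expectation under (2.1) reweighted by $e^{-\Psi}$. Take either $z=z_0$ or $z=x_i+z_0$, where $z_0$ is nonrandom, and put $v_l=x_l/(x_l-z)$. For a bounded $C^1$ function $\Phi$ with bounded gradient,

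$$\mathbb E^\Psi(zB\Phi)=\frac2{p^2}\,\mathbb E^\Psi(v\cdot\nabla\Phi),\tag{A.2}$$

where

$$B=V^2+\pi^2\varphi+\frac{G'+G/z}{p}+\frac2{p^2}\sum_l\Psi_l\Big(\frac1{x_{l+1}-z}-\frac1{x_l-z}\Big)-\frac{2x_i}{p^2zz_0^2}.\tag{A.3}$$

The last term is present only when $z=x_i+z_0$.

To prove this, integrate the divergence of $v\Phi$ times the density. There are no boundary terms, because the density vanishes when two eigenvalues meet or $x_1=0$. For fixed $z$, the divergence of $v$ is $-zpG'$. When $z=x_i+z_0$, it has the extra term $x_i/z_0^2$. The derivative along $v$ of the logarithm of (2.1) is

$$\tfrac12(d-1)pG-\tfrac12Np(1+zG)-\tfrac12z(p^2G^2-pG').$$

The sum of the divergence, this derivative and $-v\cdot\nabla\Psi$ equals $-zp^2B/2$. This gives (A.2).

When $|z|\asymp1$, we have the deterministic bounds

$$|v_l|\le\frac C\eta,\qquad\frac1p\sum_l\frac{|v_l|}{|x_l-z|^2}\le\frac{C|V|}{\eta^2},\qquad|G'|,|V'|\le\frac{|V|}\eta,\qquad|G|\le|V|+C.\tag{A.4}$$

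*Recovering a measure.* A Herglotz function is an analytic function on the upper half-plane with nonnegative imaginary part. Its measure is given by Stieltjes inversion.

**Lemma A.1.** *Let $U_p$ be Herglotz functions with measures $\nu_p$. Suppose that $U_p^2\to-\pi^2\varphi_0$ on a dense subset of the upper half-plane, where $\varphi_0$ is a real rational function. Then $\nu_p\to\sqrt{(\varphi_0)_+}\,dx$ vaguely on every open interval in which $\varphi_0$ has at most simple poles.*

**Proof.** The $U_p$ are bounded at one point, so they form a normal family. Along a convergent subsequence, the measures converge vaguely to the measure of the limit $U$, and $U^2=-\pi^2\varphi_0$. Since $\operatorname{Im}U\ge0$, we have $\operatorname{Im}U(x+\mathrm iy)\to\pi\sqrt{\varphi_0(x)_+}$ as $y\downarrow0$, except at the poles. Near a simple pole $x_0$, $|U(x+\mathrm iy)|\le C|x-x_0|^{-1/2}$. Dominated convergence in the inversion formula identifies the measure. $\square$

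### A.3. Proof of Lemma 2.2

(i) Let $J=[u,u+\omega]$. Fix $\zeta$ in the upper half-plane and put $z=u+\omega\zeta$. With constants depending on $\zeta$, we have

$$|z|\asymp1,\qquad |\varphi(z)|\le C\rho^2,\qquad p\rho^2\ge t/C.$$

Put $D=V^2+\pi^2\varphi$ and $X=|D|/\rho^2$. Then $|V|^2\le C\rho^2(1+X)$. With $\Psi=0$, (A.4) gives

$$|B-D|\le\frac{C\rho^2(1+X)}t,\qquad\sum_l|v_l||\partial_lD|\le\frac{C\rho^2(1+X)}{\omega^2}.$$

Take $\Phi=\bar D|D|^{2j-2}$ in (A.2). This yields

$$\mathbb EX^{2j}\le\frac Ct\,\mathbb E\{X^{2j-1}(1+X)\}+\frac{Cj}{t^2}\,\mathbb E\{X^{2j-2}(1+X)\}.$$

By Hölder's inequality, the finite number $Y=(\mathbb EX^{2j})^{1/(2j)}$ satisfies

$$Y^2\le C(Y/t+j/t^2)(1+Y).$$

For $j=\lceil\delta t^2\rceil$ and $t\ge1/\delta$, the right side is at most $2C\delta(1+Y)^2$. Given $\varepsilon'>0$, a small $\delta=\delta(\zeta,\varepsilon')$ therefore makes $Y\le\varepsilon'/e$. By Markov's inequality,

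$$\mathbb P(X>\varepsilon')\le e^{-2\delta t^2}.\tag{A.5}$$

Suppose now that (i) fails. Then there is a sequence of intervals with $t\to\infty$ for which the event $|\mathcal N(J)-pF(J)|>\varepsilon t$ has probability $e^{-o(t^2)}$. Pass to a subsequence along which $\varphi(u+\omega\zeta)/\rho^2$ converges to a rational function $\varphi_0(\zeta)$. The limit has no pole near $[0,1]$, and $pF(J)/t\to\int_0^1\sqrt{(\varphi_0)_+}$.

By (A.5) and a diagonal argument, we can choose one configuration from each of these events so that $X\to0$ for all $\zeta$ in a countable dense set. The measure of $U_p(\zeta)=V(u+\omega\zeta)/\rho$ gives mass $\mathcal N(J)/t$ to $[0,1]$. By Lemma A.1, this mass also tends to $\int_0^1\sqrt{(\varphi_0)_+}$, a contradiction.

(ii) Let $l\le p/2$; the other case is symmetric. Fix $\varepsilon'\in(0,1/2)$ and put $w=(a/2)(l/p)^{2/3}$. By (F1) and part (i), outside an event of probability $Ce^{-\delta l}$,

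$$x_1>a-w,\qquad\mathcal N([a-w,a])+\mathcal N([a,\mu_{(1-\varepsilon')l/p}])<l\le\mathcal N([a,\mu_{(1+\varepsilon')l/p}]).$$

Then $x_l$ lies between these two quantiles. They differ by at most $C\varepsilon'(l/p)^{2/3}$, with $C$ independent of $\varepsilon'$. $\square$

### A.4. Proof of Lemma 2.3

Write $\rho=\rho_i$, $\omega=r/(p\rho)$ and $g=g_{i,r}=(x_{i+r}-x_i)/\omega$. Let $w$ be the distance from $\mu_{i/p}$ to $\{a,b\}$. Then $w\asymp\rho^2$ and $\omega/w\asymp r/i_*\to0$.

Fix a smooth nondecreasing $\chi$ with $\chi(g)=g$ on $[0,2]$ and $\chi$ constant on $[3,\infty)$. For fixed $\tau\ge0$, let $\mathbb P_\tau$ be the law reweighted by $e^{-\Psi}$, where

$$\Psi=\tau r^2\chi(g)+Z.$$

Its density with respect to $\mathbb P$ is at most $e^{Cr^2}$. Since $r^2=o(i_*)$, Lemma 2.2(ii) gives

$$(x_i-\mu_{i/p})/w\to0\quad\text{in }\mathbb P_\tau\text{-probability}.\tag{A.6}$$

*Step 1: the local equation.* Fix $\zeta$ in the upper half-plane and take $z=x_i+\omega\zeta$. Put

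$$D=V(z)^2+\pi^2\varphi(z)+2\tau\rho^2\chi'(g)\Big(\frac1{g-\zeta}+\frac1\zeta\Big),\qquad X=|D|/\rho^2 .$$

The last term of $D$ is exactly the contribution of $\tau r^2\chi(g)$ to (A.3).

Let $\xi=\xi(x_i)\in[0,1]$ be a smooth cutoff with $|\xi'|\le C/w$. Take it equal to 1 within distance $w/4$ of $\mu_{i/p}$, and to 0 beyond distance $w/2$. On its support,

$$|z|\asymp1,\qquad|\varphi(z)|\le C\rho^2,\qquad|\varphi'(z)|\le C\rho^2/\omega,\qquad|V|^2\le C\rho^2(1+X).$$

The intervals $(x_l,x_{l+1})$ are disjoint. Hence the contribution of $Z$ to (A.3) is at most

$$\frac{2\rho}{p}\int_{\mathbb R}\frac{dx}{|x-z|^2}=\frac{2\pi\rho}{p\eta}\le\frac{C\rho^2}r .$$

The last term of (A.3) is $O(\rho^2/r^2)$, and $1/p=o(\rho^2)$. Together with (A.4), these bounds give $|B-D|\le o(1)\rho^2(1+X)$ on the support of $\xi$, with a nonrandom $o(1)$.

The variables enter $D$ through the poles of $G$, through $z$ and through $g$. By (A.4), each of the three contributes at most $C\rho^2(1+X)/\omega^2$ to $\sum_l|v_l||\partial_lD|$. So $\Phi=\xi^2\bar D/z$ satisfies

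$$|v\cdot\nabla\Phi|\le C\rho^2\xi(1+X)/\omega^2.$$

With $Y=\xi X$, equation (A.2) now gives

$$\mathbb E_\tau Y^2\le o(1)\,\mathbb E_\tau(Y+Y^2)+Cr^{-2}\,\mathbb E_\tau(1+Y).$$

Thus $\mathbb E_\tau Y^2\to0$.

Put $U_p(\zeta)=V(x_i+\omega\zeta)/\rho$. By (A.6), $\xi=1$ with probability tending to one, and $\varphi(z)/\rho^2\to1$ in probability. Therefore, in $\mathbb P_\tau$-probability,

$$U_p(\zeta)^2+\pi^2+2\tau\chi'(g)\Big(\frac1{g-\zeta}+\frac1\zeta\Big)\to0.\tag{A.7}$$

*Step 2: the length of the cluster.* Let $\bar g(\tau)$ be the unique positive solution of

$$\int_0^{\pi/2}\Big(g^2\sin^2y+\frac{8\tau g}{\pi^2}\Big)^{1/2}dy=1 .\tag{A.8}$$

It decreases continuously from 1 to 0 as $\tau$ increases from 0 to $\infty$. We claim that $g\to\bar g(\tau)$ in $\mathbb P_\tau$-probability.

If not, a diagonal argument gives a sequence of configurations along which (A.7) holds on a dense set of $\zeta$, and $g\to g_0\in[0,\infty]$ with $g_0\ne\bar g(\tau)$. The measure $\nu_p$ of $U_p$ has an atom $1/r$ at each $(x_l-x_i)/\omega$. Hence

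$$\nu_p([0,g])=(r+1)/r.\tag{A.9}$$

If $g_0$ is 0 or $\infty$, then $U_p^2\to-\pi^2$. By Lemma A.1, $\nu_p$ tends to Lebesgue measure, which contradicts (A.9).

Otherwise, Lemma A.1 and (A.9) give

$$\int_0^{g_0}\Big(1+\frac{2\tau\chi'(g_0)g_0}{\pi^2x(g_0-x)}\Big)^{1/2}dx=1 .$$

The integrand is at least 1, so $g_0\le1$ and $\chi'(g_0)=1$. The substitution $x=g_0(1-\cos y)/2$ turns this equation into (A.8). Thus $g_0=\bar g(\tau)$, a contradiction.

*Step 3: the probability.* Put $\Lambda_p(\tau)=r^{-2}\log\mathbb E^Ze^{-\tau r^2\chi(g)}$. Its derivative $-\mathbb E_\tau\chi(g)$ is bounded and tends to $-\bar g(\tau)$. Hence $\Lambda_p(\tau)\to-\int_0^\tau\bar g$.

Let $\tau(\theta)$ be the inverse function of $\bar g$, and put

$$I_0(\theta)=\int_0^{\tau(\theta)}\bar g-\theta\tau(\theta)=\int_\theta^1\tau(g)\,dg .$$

Markov's inequality at $\tau(\theta)$ gives

$$\limsup r^{-2}\log\mathbb P^Z(g\le\theta)\le-I_0(\theta).$$

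For the reverse bound, take $0<\theta'<\theta$, $0<\varepsilon<\theta-\theta'$ and $\tau=\tau(\theta')$. Then

$$\mathbb P^Z(g\le\theta)\ge\mathbb P_\tau(|g-\theta'|<\varepsilon)\exp[r^2\{\Lambda_p(\tau)+\tau(\theta'-\varepsilon)\}].$$

The first factor tends to 1 by Step 2. Letting $\varepsilon\to0$ and then $\theta'\to\theta$ shows that the limit is $-I_0(\theta)$.

*Step 4: the closed form.* Put $\kappa=g/(g^2+8\tau g/\pi^2)^{1/2}$. Then (A.8) becomes

$$g=\frac\kappa{\mathsf E},\qquad\tau=\frac{\pi^2(1-\kappa^2)}{8\kappa\mathsf E}.$$

We use the formulas $d\mathsf E/d\kappa=(\mathsf E-\mathsf K)/\kappa$ and $d(\mathsf K'-\mathsf E')/d\kappa=-\mathsf E'/\kappa$, and Legendre's relation $\mathsf E\mathsf K'+\mathsf E'\mathsf K-\mathsf K\mathsf K'=\pi/2$. They give

$$\frac{dg}{d\kappa}=\frac{\mathsf K}{\mathsf E^2},\qquad\frac d{d\kappa}\frac{\mathsf K'-\mathsf E'}{\mathsf E}=-\frac\pi{2\kappa\mathsf E^2},\qquad\frac d{d\kappa}\frac{1-\kappa^2}{\mathsf E^2}=\frac{2(1-\kappa^2)\mathsf K}{\kappa\mathsf E^3}-\frac2{\kappa\mathsf E^2}.$$

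So the derivative of (2.4) in $\kappa$ is $-\tau\,dg/d\kappa$. Both $I$ and $I_0$ vanish at $\kappa=1$, and hence $I=I_0$. $\square$

### A.5. Proof of Lemma 2.4

Put $L=(\log p)^{1/10}$. We first show that

$$\max_{l\le p-k}\frac{|x_l^*-\mu_{l/p}|}{\{(l+L)/p\}^{2/3}}\to0\quad\text{in probability}.\tag{A.10}$$

Consecutive quantiles $\mu_{l/p}$ differ by $O(p^{-2/3})$. So, by (2.2), it is enough to treat the $x_l$. For $l_*\ge\sqrt L$, sum the bounds of Lemma 2.2(ii). By (F1) and monotonicity in $l$, the remaining $x_l$ lie within $O_{\mathbb P}(L^{1/3}p^{-2/3})$ of their edge. This proves (A.10).

The average of $\mu_{1/p},\dots,\mu_{m/p}$ differs from $(p/m)\int_0^{m/p}\mu_t\,dt$ by $O(p^{-2/3})$. Hence, on an event of probability tending to one,

$$Q_m=q(m/p)+o\big(\{(m+L)/p\}^{2/3}\big)\tag{A.11}$$

uniformly in $m$. Here and below the $o(\cdot)$ terms have nonrandom bounds. We also use

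$$h_m(x)=\int_1^x\frac{m}{m+y}\cdot\frac{y-1}y\,dy.\tag{A.12}$$

(i) For $L\le m\le\log^2p$, equations (A.1), (A.11) and (A.12) give

$$Q_m-1=(1+o(1))A_c(m/p)^{2/3},\qquad W_{p-m}=(1+o(1))\tfrac12nA_c^2p^{-4/3}m^{1/3}.$$

If $L\le m\le K_pr$, passing from $m$ to $m+r$ multiplies both main terms by at least $(1+1/K_p)^{1/3}$. This outweighs the errors when $K_p\to\infty$ slowly enough.

If $m<L$, then $Q_m-1=O((L/p)^{2/3})$ and $W_{p-m}=O(np^{-4/3}L^{4/3})$. Since $L^{4/3}=o(r^{1/3})$, both are of smaller order than their values at $m+r$.

(ii) Now $m\to\infty$ and $r=o(m)$. Write $q=q(m/p)$ and $\mu=\mu_{m/p}$. By (A.11), both $Q_m-1$ and $Q_{m+r}-1$ equal $(1+o(1))(q-1)$. By (2.5) and (A.10),

$$\log\frac{Q_m}{Q_{m+r}}=(1+o(1))\frac{r(q-1)}m-(1+o(1))\frac\Delta\mu.\tag{A.13}$$

Since $\theta_\gamma(m/p)=p\rho_m\mu(q-1)/m$, this is the assertion for $R$.

By (A.12), uniformly for bounded $x>1$,

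$$\frac{\partial\log h_m(x)}{\partial\log x}=\{1+O(1/m)\}\frac{x-1}{h(x)},\qquad\frac{\partial\log h_m(x)}{\partial m}=O(m^{-2}).$$

The mean value theorem then gives

$$\log\frac{W_{p-m}}{W_{p-m-r}}=(1+o(1))\frac{q-1}{h(q)}\log\frac{Q_m}{Q_{m+r}}+(1+o(1))\frac rm .$$

By (A.13), this is nonnegative exactly when

$$\frac\Delta\mu\le(1+o(1))\frac rm\Big\{q-1+\frac{h(q)}{q-1}\Big\}.$$

This is the assertion for $W$. $\square$
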